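# Binary Hierarchical Maps: From Tractable Routes to Short Routes

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured Bayesian networks model routes tractably by means of a binary hierarchical map, which gives probability zero to every route that visits a region twice. We ask how long a detour this restriction must impose. We show that every weighted graph on $n$ nodes has a binary hierarchical map in which *every* pair of nodes keeps a route within a polylogarithmic factor of its distance. The factor is constant on graphs of bounded doubling dimension, while some graphs force a factor of $\Omega(\log n)$. Our main tool is a partition into connected clusters of small diameter in which any two nearby clusters are joined by an edge. The construction also yields a single spanning tree such that every pair has a route of polylogarithmic stretch with at most one non-tree edge.

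## 1 Introduction

A binary hierarchical map (hmap) splits a road network in two, and then splits each part recursively. Shen et al. (2019) showed that the Structured Bayesian Network (SBN) of a binary hmap compiles to a Probabilistic Sentential Decision Diagram (PSDD) of polynomial size. Their bound rests on an assumption of Choi, Shen, and Darwiche (2017): a route never returns to a region it has left. The assumption has a cost. About a third of the taxi routes in their experiment violate it, even under a learned hmap.

Losing one route may be harmless if a similar one survives. Losing all short routes between two places is an error that no choice of parameters can repair. We therefore ask: *does every map have a binary hmap that keeps a short route for every source and destination?*

We show that it does. The best worst-case detour factor on $n$ nodes lies between $\Omega(\log n)$ and $O(\log^{15} n)$, and it is independent of $n$ when the doubling dimension is bounded.

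We know of no earlier sublinear bound. Any spanning tree induces a binary hmap that keeps all tree paths, so a minimum spanning tree gives the factor $n-1$. Random spanning trees, introduced by Alon et al. (1995), now give each pair a factor of $O(\log n)$ in expectation (Hajiaghayi 2026). However, tree paths cannot serve all pairs at once, even on a cycle. Closest to our work are the hierarchies of Busch et al. (2023), in which every small ball meets $O(\log n)$ clusters of a level. These hierarchies are not binary, and they do not prevent a route from re-entering a cluster.

Scattering partitions (Filtser 2020) and shortcut partitions (Chang et al. 2023) connect nearby clusters in a bounded number of steps. We need, and obtain, a *single* step. This can be viewed as a quantitative graph analogue of the brick partitions of continua (Bing 1952).

Section 2 defines the stretch of an hmap. Sections 3 and 4 develop our two tools, and Section 5 gives the upper and lower bounds. Section 6 concludes, and the longer proofs follow in the Appendix.

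## 2 Binary Hierarchical Maps

A *map* is a connected undirected graph $G$ with $n\ge2$ nodes and positive edge lengths. We write $d$ for shortest-path distance, between nodes or sets of nodes. A *route* is a simple path. A map has *doubling dimension* $\lambda\ge 1$ if every ball is covered by $2^\lambda$ balls of half its radius.

**Definition 1 (Valid Route)** *A binary hmap is a binary tree of node sets, called regions. The root contains all nodes, and the two children of a region partition it. A route is valid iff its nodes in each region are consecutive on the route.*

Valid routes are the *hierarchically simple* paths of Shen et al. (2019), and all other routes have probability zero in the SBN. Our hmaps have single nodes as leaves, so by their Theorem 1 the joint PSDD has size polynomial in $n$. Stopping at larger leaves only adds valid routes.

**Definition 2 (Stretch)** *The stretch of a binary hmap is the least $\alpha$ such that all nodes $x,y$ are joined by a valid route of length at most $\alpha\,d(x,y)$.*

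Suppose we build an hmap by merging clusters. If the only short route from $x$ to $y$ passes through clusters $C_1,C_2,C_3$, then merging $C_1$ with $C_3$ destroys it. In contrast, a route that is valid so far and meets only two clusters survives all later merges. This suggests three steps:

1. find clusters such that nearby clusters are adjacent;
2. reserve some shortest paths, so that detours do not compound from one scale to the next;
3. repeat the clustering at growing scales.

### Sources

Clusters grow from *sources*. A source is a nonempty node set $A$ with a start time $\sigma_A\ge0$. Let
$$f_A(x)=\sigma_A+d(A,x),\qquad f(x)=\min_A f_A(x).$$
These functions are 1-Lipschitz. Each of our sources is either *fixed*, with start time 0, or *free*, in which case it is a single node with a positive start time. Fixed sources are pairwise disjoint.

**Definition 3 (Sparse Sources)** *A family of sources is $(q,W)$-sparse iff $f$ is finite and each node $x$ has at most $q$ sources with $f_A(x)\le f(x)+W$.*

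This is the additive sparsity of Busch et al. (2023). We also borrow their use of it to absorb additive errors in a bottom-up construction.

## 3 Making Nearby Clusters Adjacent

Suppose we color each node by the source that reaches it first. Two colors may then come close while a third lies between them. Letting one of them break through may disconnect the third, or create new near misses. We therefore sweep a clock through the growth process and repair each near miss before the clock reaches it.

We maintain a rooted spanning forest, with each tree colored by a source, and a *time* $t(x)$ for each node. Initially $t=f$, and the forest is a shortest-path forest. That is, the nodes of fixed sources are roots, and every other node $x$ either has a parent $p$ with $f(x)=f(p)+\mathrm{length}(xp)$, or is a root colored by a free source $\{x\}$ that starts at $f(x)$. A node counts as its own ancestor.

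At clock $z$, we use the following terms.

- A node is *frozen* if its time is at most $z$.
- Two colors are *settled* if an edge joins frozen nodes of these colors, or if one of the colors has no nodes.
- A *conflict* is a pair $(u,v)$ with $d(u,v)\le s$ whose colors are distinct and not settled. Its time is $\max(t(u),t(v))$.

---

**Algorithm 1** ConnectNearbyClusters(graph, sources, $q$, $s$)

Set $w=qs$, $H=q^3s$ and $L=8qH$. For $z=0,w,2w,\dots$, while $z\le\max f$, perform the following *round*.

1. Call a node *early* if its time is at most $z+H$. Choose a maximal set of conflicts $(u,v)$ between early nodes whose first nodes $u$ are pairwise more than $L$ apart. Call these conflicts *moves*.
2. For each move $(u,v)$ and each $b=0,\dots,q-1$, let $z_b=z+(q-b)s$. Let $B_b$ be the set of nodes reachable from $u$ by a path of length at most $3(b+1)H$ whose nodes all have time above $z_b$. Let $M_b$ be the set of colors of the early nodes of $B_b$.
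3. For each move, pick $b$ with $M_b=M_{b+1}$, and set $\zeta=z_b$. Its *skeleton* $S$ consists of $B_b$ and all ancestors, of time above $\zeta$, of early nodes of $B_b$. Let $u^*$ be the oldest ancestor of $u$ with time above $\zeta$.
4. Let $t'(x)$ be the minimum of $t(x)$ and of $\zeta+d(S,x)$ over all moves. Let $U=\{x:t'(x)<t(x)\}$.
5. In each skeleton, $u^*$ keeps its parent or remains a root, and the other nodes point to $u^*$ along a shortest-path tree inside the skeleton. Every other node of $U$ points along a shortest path to a skeleton that attains its new time.
6. Give each node the color of its root, and set $t\leftarrow t'$.

---

Step 3 is the key. Few colors occur near a move, so the sets $M_b$ soon stop growing. At that point, the skeleton already touches every color that its new territory will approach in the near future.

**Proposition 1** *Let $q\ge2$ be an integer, let $s>0$, and let $W=24q^5s$. Take a graph with positive edge lengths, possibly disconnected or with parallel edges, and a $(q,W)$-sparse family of sources. Suppose that free sources start at time $W$ or later, and that any two fixed sources within distance $W$ are joined by an edge. Then Algorithm 1 returns a colored forest such that:*

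- *(a) each root lies in the source that colors its tree, and each node of a fixed source $A$ is a root of color $A$;*
- *(b) if $x$ has color $A$, then its path to the root has length at most $f(x)-\sigma_A+W$;*
- *(c) if $d(x,y)\le s$, then $x$ and $y$ have the same color, or an edge joins their color classes.*

The proof is in Appendix A.

## 4 Reserving Highways

Contracting clusters and recursing, as in (Alon et al. 1995), would lose a factor at every scale. A known remedy is to protect selected shortest paths (Abraham and Neiman 2019; Chang et al. 2025). We need these paths to be well separated, so that they can supply the fixed sources of Proposition 1.

A *highway* is a designated shortest path of $G$. Its *$r$-pieces* are the nonempty sets of its nodes whose distance from its first node lies in $[jr,(j+1)r)$, for $j=0,1,\dots$. A *ride* is a subpath of a highway followed by at most one further edge. A *hop* is an arbitrary path.

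**Proposition 2** *Every map admits positive integers $\kappa,q=O(\log n)$ and $h=O(\log^2n)$, with $q\ge 2$, for which the following holds. For $r>0$, put*
$$R=\frac r\kappa,\qquad \varepsilon=\frac{R}{2000q\kappa},\qquad \delta=\frac{\varepsilon}{2h+2}.$$
*Given highways $\mathcal P'$ that are pairwise more than $10r$ apart, we can find highways $\mathcal P\supseteq\mathcal P'$ that are pairwise more than $\delta$ apart, and a $(q,R)$-sparse family of sources, such that:*

- *(a) the fixed sources are the $r$-pieces of $\mathcal P'$, free sources start at time $r$ or later, and $f\le2r$;*
- *(b) each node $x$ has a walk to some source $A$ made of at most $h$ rides on $\mathcal P$ and at most $h+2$ hops. The rides have total length at most $f(x)-\sigma_A+\varepsilon$, and the hops at most $\varepsilon$.*

*For doubling dimension $\lambda$, we may instead take $\kappa=1$, $q=2^{O(\lambda)}$ and $h=2^{O(\lambda^2)}$.*

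The proof is in Appendix B. Taking $\mathcal P'=\emptyset$ and $R=24q^5s$, and applying Proposition 1, gives a result for a single scale.

**Corollary 1** *For every $s>0$, every map has a partition into connected induced subgraphs of diameter $O(s\log^6n)$, such that any two parts within distance $s$ are joined by an edge.*

## 5 Hmaps of Low Stretch

We reserve highways from the largest scale down, and then merge clusters from the smallest scale up. Appendix C shows that this gives the following.

**Theorem 1** *Every map has a binary hmap of stretch $O(\log^{15}n)$. Every map of doubling dimension $\lambda$ has one of stretch $2^{O(\lambda^2)}$. In both cases, the regions are subtrees of one spanning tree, and the bound is met by valid routes with at most one edge outside that tree.*

The bounds do not depend on the edge lengths. The construction is randomized, and its expected number of arithmetic operations is polynomial in the input size.

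On general maps, the stretch must grow with $n$, however large the leaf regions are.

**Theorem 2** *For infinitely many $n$, there is a 14-regular map with unit lengths on which every binary hmap with at least one split has stretch $\Omega(\log n)$.*

*Proof.* Lubotzky, Phillips, and Sarnak (1988) give infinitely many connected 14-regular graphs with girth $\Omega(\log n)$ and second largest eigenvalue at most $2\sqrt{13}$. Let the root of the hmap have children $X,Y$, with $|X|\le|Y|$. By the spectral bound on cuts, at least $(14-2\sqrt{13})|X|/2>|X|$ edges leave $X$. Hence some $v\in X$ has two neighbors $x,y\in Y$, and $d(x,y)\le2$. A valid route from $x$ to $y$ stays in $Y$, so it forms a cycle with $v$. Its length is therefore at least the girth minus two. ∎

Feghali et al. (2023) use expanders in the same way to rule out matching cuts at high girth.

## 6 Conclusion

The rule that makes SBNs tractable for routes need never force more than a polylogarithmic detour, and it sometimes forces a logarithmic one. We have not determined the exponent, or whether planar maps admit constant stretch. Our guarantee keeps a short route for each pair, though not necessarily the route seen in the data. Combining it with a good fit to GPS traces remains open.

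## A Proof of Proposition 1

Note that $W=3qL$. Define the *excess* of a node $x$ with parent $p$ as $\mathrm{length}(xp)-t(x)+t(p)$, and that of a root $x$ of color $A$ as $\sigma_A-t(x)$. For a node $x$ of color $A$, telescoping gives
$$\sigma_A+\text{length of its root path}=t(x)+\text{total excess on that path}.\tag{1}$$
We show that the following invariants hold at every clock $z$.

- **(I1)** The function $t$ is 1-Lipschitz and at most $f$, and no parent has a larger time than its child. Nodes of past skeletons are frozen, and all other nodes have zero excess.
- **(I2)** Each root path meets at most $q-1$ past skeletons, and each contributes excess at most $L$ to it.
- **(I3)** Every conflict has time above $z+w+s$.

By (I1), excesses are nonnegative. By (1) and (I2), a node $y$ of color $A$ has $f_A(y)\le f(y)+(q-1)L$. If $d(x,y)\le2L$, then $f_A(x)\le f(x)+(q+3)L\le f(x)+W$. Sparsity gives:

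**(†)** Over all clocks so far, at most $q$ colors have occurred within distance $2L$ of any given node.

Initially, (I1) and (I2) are clear. Moreover, *no initial conflict has time at most $H$.* Its colors would be fixed sources within distance $2H+s\le W$, and these are settled by hypothesis. This gives (I3).

Now assume the invariants up to clock $z$, and consider that round.

**The moves are well defined.** By (I3) and the Lipschitz property, all nodes on a shortest path from $u$ to $v$ have time above $z+w=z_0$. Hence $u,v\in B_0$ and $|M_0|\ge2$. The sets $M_b$ are nested, and $|M_{q-1}|\le q$ by (†). So some $b\le q-2$ has $M_b=M_{b+1}$.

By (I1), the forest path from an early node to any unfrozen ancestor has length less than $H$. Hence every node of $S$ is joined to $u$, inside $S$, by a path of length at most $3(b+1)H+H\le3qH$. Distinct skeletons of the round are thus more than $L-6qH\ge4H$ apart. Since $z<\zeta\le z+w$ for every move, we have $S\subseteq U$ and $t'=\zeta$ on $S$. No frozen node lies in $U$.

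**The forest is preserved.** First, $U$ is closed under taking children in the old forest. A child of a node of $U$ is unfrozen, so it has zero excess, and its time drops by at least as much as its parent's. Hence nodes outside $U$ keep their root paths, colors and excesses.

Second, *if $x\in B_b$ is early, then no ancestor $p$ of $x$ with $t(p)\le\zeta$ lies in $U$.* Otherwise some move, with time $\zeta'$ and skeleton $S'$, has $z<\zeta'+d(S',p)<t(p)\le\zeta$. Then $S'\ne S$ and $d(S',p)<w$. Also $p$ is unfrozen, so $d(x,p)<H$. This contradicts the separation of skeletons. In particular, the parent of $u^*$, if any, is outside $U$.

Third, let $x\in U$ lie in no skeleton, and let $p$ be its new parent. Since $t$ and $t'$ are 1-Lipschitz, we have $t'(p)=t'(x)-\mathrm{length}(xp)<t(p)$. So $p\in U$, and $x$ has zero excess.

Following new parents from a node of $U$ thus leads to a skeleton, then to its $u^*$, and then out of $U$ unless $u^*$ is a root. The result is a forest, each skeleton receives the color of its node $u$, and (I1) holds at clock $z+w$. Frozen nodes never change and vanished colors never return, so settled pairs stay settled.

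**Each move settles the color $A$ of $u$ with every other color $C\in M_b$.** Take an early node of $B_b$ with color $C$, and let $x^*$ be its oldest ancestor with time above $\zeta$. Then $x^*\in S$, so it receives color $A$ and is frozen at clock $z+w$. If $x^*$ had a parent, that parent is outside $U$, keeps color $C$, and is also frozen. This settles the pair.

Otherwise, $x^*$ was a root of positive time. So $C$ is free, and its only tree lies in $U$. No move of this round has a first node of color $C$, because that node would be within $H$ of $x^*\in S$. Hence $C$ vanishes, which also settles the pair.

**No new early conflict appears.** Suppose that after the round, a conflict of time at most $z+H$ joins $x\in U$ to a node $y$. The new parents of $x$ lead to a skeleton $S$ along a path of length at most $H$, and the old times on this path exceed $\zeta$. If $y\in U$, then $y$ is likewise within $H$ of its skeleton. That skeleton must be $S$, so $x$ and $y$ have the same color, a contradiction.

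Hence $y\notin U$, and $y$ was early. The old times on a shortest path from $x$ to $y$ exceed $\zeta-s=z_{b+1}$. We can therefore reach $y$ from $u$, through old times above $z_{b+1}$, within length
$$3(b+1)H+H+H+s\le3(b+2)H.$$
So the color of $y$ lies in $M_{b+1}=M_b$, and the pair has just been settled, again a contradiction. Thus every conflict of time at most $z+H$ after the round was a conflict, with the same time, before it.

**Invariant (I2).** A root path travels at most $6qH$ inside a new skeleton, and $u^*$ gains excess at most $H$. So the skeleton contributes at most $L$. A root path meets at most one skeleton from each round. Hence the new root path of a node $x$, of color $A$, meets at most $q$ skeletons.

Consider the moves $(u,v)$ that made these skeletons. In each of them, $u$ had color $A$. The colors of the nodes $v$ were distinct, because each move settled a previously unsettled pair. Take one such move, with time $\zeta$, in which $v$ had color $C$. By (1) and (I2) at that round, $f_C(v)\le\zeta+H+(q-1)L$. If $y$ is a node of its skeleton on the root path of $x$, then $d(v,y)\le6qH$ and $d(y,x)\le t'(x)-\zeta+qL$. Adding these bounds gives
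$$f_C(x)\le t'(x)+2qL\le f(x)+W.$$
Also $f_A(x)\le f(x)+W$, by (1). Sparsity now allows at most $q-1$ such moves.

**Invariant (I3).** Let $m=\binom q2+1$, so that $(m+1)w+s\le H$. Suppose that at the new clock $z'$, a conflict $(x,y)$ has time at most $z'+w+s$. Since no new early conflicts appear, it was an early conflict in each of the previous $m$ rounds. If fewer rounds have occurred, it was an initial conflict of time at most $H$, which is impossible.

By maximality in Step 1, each of these $m$ rounds had a move whose first node was within $L$ of $x$. These moves settled $m$ distinct pairs of colors that occurred within $2L$ of $x$. This contradicts (†).

**Termination.** The final clock exceeds all times, so by (I3) no conflict remains. This gives (c). Part (b) follows from (1) and (I2). Part (a) holds because no new roots are made, and fixed sources are frozen from the start. ∎

## B Proof of Proposition 2

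We use the standard packing bound: in doubling dimension $\lambda$, a ball of radius $b$ contains $(2b/a)^{O(\lambda)}$ nodes that are pairwise more than $a\le b$ apart. An *$a$-net* is a maximal set of nodes that are pairwise more than $a$ apart.

**Sources.** We use the exponential shifts of Miller, Peng, and Xu (2013), whose sparsity is known (Filtser 2020). Let $\kappa=\lceil3\ln n\rceil$ and $m=\lceil7\ln n\rceil$. Make each node $v$ a free source with start time $2r-E_v$, where the $E_v$ are independent exponentials of mean $R$. Then $f\le2r$, and all start times are at least $r$ except with probability at most $n^{-2}$.

Fix $x$. Condition on the $(m+1)$-st largest value of $E_v-d(v,x)$, if it exists, and on which $m$ nodes exceed it. By memorylessness, each of these exceeds it by more than $R$ with probability at least $1/e$, independently. Hence more than $m$ free sources are within $R$ of the best one with probability at most $(1-1/e)^m\le n^{-3}$. By a union bound, we can choose shifts for which none of these failures occurs.

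Adding the fixed sources only lowers $f$. A piece $A$ with $f_A(x)\le f(x)+R$ is within $3r$ of $x$. All such pieces lie on one highway, which is a shortest path, so there are at most 7 of them. We take $q=m+7$.

In the doubling case, the free sources are an $r$-net, with start time $r$. Again $f\le2r$. At most $2^{O(\lambda)}$ net nodes and 7 pieces are within $3r$ of any node, which gives sparsity with $\kappa=1$.

**Highways.** For each node $x$, fix a shortest path $Q_x$ from $x$ to a source attaining $f(x)$. Along $Q_x$, the function $f$ falls by exactly the distance traveled.

Starting from $\mathcal P'$, we add highways in stages. The *open part* of $Q_x$ is its longest prefix, possibly empty, whose nodes are all more than $\delta$ from the current highways. (Busch et al. (2023) use similar prefixes for cluster aggregation.) Two nodes *clash* if their open parts are nonempty and within distance $\delta$. In particular, a node with a nonempty open part clashes with itself. Each stage adds the open parts of some nodes, no two of which clash. This keeps the highways more than $\delta$ apart.

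We claim that $h$ stages can empty the open parts of all nodes in some set $N$, where every node is within $\varepsilon/2$ of $N$.

In the doubling case, let $N$ be an $(\varepsilon/2)$-net. Nodes that clash are within $4r+\delta\le5r$ of each other. So a greedy coloring splits $N$ into $h=(r/\varepsilon)^{O(\lambda)}=2^{O(\lambda^2)}$ classes, with no clashes between distinct members of a class. We use one stage per class.

In general, let $N$ contain all nodes. Suppose each node has at most $\Delta$ clashes, where $\Delta\ge1$ is a power of two. Following Luby (1986), sample each node with probability $1/(2\Delta)$, and keep the sampled nodes that clash with no other sampled node.

Consider a node $x$ with more than $\Delta/2$ clashes. Order its clashing nodes by the first position on $Q_x$ that is within $\delta$ of their open part, and let $Y$ contain the first $\lceil\Delta/2\rceil$ of them. If some $y\in Y$ is kept, the open part of $Q_x$ now ends before the position of $y$. So $x$ is left with fewer than $|Y|$ clashes.

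For $y\in Y$, consider the event that $y$ is sampled while no other member of $Y$, and no other node clashing with $y$, is sampled. These events are disjoint, and each has probability at least $\frac1{2\Delta}\cdot\frac14$. So some member of $Y$ is kept with probability at least $1/16$. Clashes never reappear, so $O(\log n)$ stages halve $\Delta$ with high probability. After $h=O(\log^2n)$ stages, there are no clashes, and all open parts are empty. This proves the claim.

**Walks.** From $x$, hop at most $\varepsilon/2$ to a node of $N$, and then at most $\delta$ to a highway. If this highway is in $\mathcal P'$, we are at a fixed source. Otherwise it is a prefix of some $Q_y$, and we ride to its end. If this is the end of $Q_y$, we are at a source. If not, the next edge of $Q_y$ leads to within $\delta$ of a highway from an earlier stage or from $\mathcal P'$. We take that edge, hop, and repeat.

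The walk has at most $h$ rides and $h+2$ hops. Its hops total at most $\varepsilon/2+(h+1)\delta=\varepsilon$. It ends in a source $A$, at a node where $f=\sigma_A$. Each ride lowers $f$ by its length, and each hop raises $f$ by at most its length. This gives (b). ∎

## C Proof of Theorem 1

Take $\kappa,q,h$ from Proposition 2, and let $\gamma=10^5(q\kappa^2h+q^6\kappa)$. Let $r_0$ be half the shortest edge length, and put $r_k=\gamma^kr_0$ and $R_k=r_k/\kappa$. Let $K$ be the least index for which $R_{K-1}/8$ is at least the diameter of $G$.

Set $\mathcal P_{K+1}=\emptyset$. For $k=K,\dots,1$, apply Proposition 2 with $r=r_k$ and $\mathcal P'=\mathcal P_{k+1}$, obtaining highways $\mathcal P_k$ and the sources of level $k$. Our choice of $\gamma$ gives $\delta\ge10r_{k-1}$ at level $k$, so the next application is allowed.

We construct spanning forests $F_0\subseteq\dots\subseteq F_K$ of $G$. The components of $F_k$, called its *clusters*, will satisfy the following.

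- **(F1)** Each cluster has diameter at most $10r_k$, measured in $F_k$.
- **(F2)** Each ball of $G$ of radius $R_k/8$ meets at most $q$ clusters.
- **(F3)** If a highway of $\mathcal P_{k+1}$ meets a cluster, it does so in a subpath whose edges lie in $F_k$.
- **(F4)** For $k\ge1$, nodes within distance $R_{k-1}/8$ lie in one cluster, or in two clusters joined by an edge of length at most $3r_k$.

The edgeless forest serves as $F_0$. Given $F_{k-1}$, call its clusters *blocks*. Write $r=r_k$, $R=R_k$, $D=10r_{k-1}$, $W=R/4$ and $s=W/(24q^5)$. The choice of $\gamma$ gives
$$64qhD\le R,\qquad 3qD\le s.\tag{2}$$

**The graph of blocks.** Each block meets at most one highway of $\mathcal P_k$. Give each block a representative node, chosen on that highway if there is one. Form a graph $\Gamma$ on the blocks, with one edge for each edge $xy$ of $G$ between different blocks. Its length is that of $xy$, plus the distances in $F_{k-1}$ from $x$ and $y$ to their representatives. Distances in $\Gamma$ are then at least the distances in $G$ between representatives.

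By (F3), the edge between consecutive blocks on a highway of $\mathcal P_k$ has length exactly the distance between their representatives. So a ride of length $\ell$ yields a walk in $\Gamma$ of length at most $\ell+4D$.

By (F2), a hop of length $\ell$ meets at most $q(1+8\ell/R_{k-1})$ blocks. Erasing loops, and charging $2D$ per remaining edge, yields a path in $\Gamma$ of length at most $161q\kappa\ell+2qD$.

**Sources in $\Gamma$.** Replace each free source of level $k$ by its block. Replace each piece by the set of blocks whose representatives it contains, discarding empty sets. Keep all start times, and write $g_A,g$ for the analogues of $f_A,f$ in $\Gamma$. Every block that meets $\mathcal P_{k+1}$ lies in a fixed source.

Let $B$ be a block with representative $b$. Translating the walk from $b$ in Proposition 2(b), and using (2), gives
$$g(B)\le f(b)+\varepsilon+4hD+161q\kappa\varepsilon+2q(h+2)D\le f(b)+R/4.$$
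In particular, $g<3r$. Delete all edges of $\Gamma$ longer than $3r$. This changes neither $g$ nor any distance of at most $3r$. We also have $g_A(B)\ge f_A(b)-D$. Hence
$$g_A(B)\le g(B)+W\quad\Longrightarrow\quad f_A(b)\le f(b)+R/2+D.\tag{3}$$
So the sources of $\Gamma$ are $(q,W)$-sparse.

Free sources start at time at least $r\ge W$. Two fixed sources within distance $W$ come from consecutive pieces of one highway. The last block of one and the first block of the other are then joined by an edge of length at most $W$. Proposition 1 therefore applies to $\Gamma$.

**The next forest.** Add to $F_{k-1}$ the edges of $G$ used by the forest of Proposition 1. Also add the highway edges between consecutive blocks of each fixed source. This is $F_k$, and it has one tree for each color that occurs.

Part (a) of Proposition 1 gives (F3). By part (b), each root path in $\Gamma$ has length at most $2r+R/2$. Representatives within a fixed source are at most $r$ apart in $F_k$. So each cluster has diameter at most $6r+2D$, which gives (F1).

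For (F2), suppose a block of color $A$, with representative $b$, meets the ball of radius $R/8$ around $y$. Then $d(b,y)\le D+R/8$. By part (b), (3) and (2),
$$f_A(y)\le f(y)+3R/4+3D\le f(y)+R.$$
At most $q$ sources satisfy this inequality.

For (F4), a path of length at most $R_{k-1}/8$ meets at most $q$ blocks. Its end blocks are thus within $R_{k-1}/8+2qD\le3qD\le s$ in $\Gamma$, and part (c) applies.

**The hmap.** Extend $F_K$ to a spanning tree $T$. Order the edges of $T$ so that each $F_k$ is a prefix. Starting from single nodes, insert the edges in this order, and let each insertion merge two regions into their parent. This is a binary hmap whose regions are subtrees of $T$.

Given $x\ne y$, let $k\ge1$ be least with $d(x,y)\le R_{k-1}/8$. Then $2\le k\le K$ and $d(x,y)>R_{k-2}/8$. By (F4), there is a route from $x$ to $y$ that either follows $F_k$ inside one cluster, or follows $F_k$, crosses one edge into a second cluster, and follows $F_k$ again. By (F1), its length is at most
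$$23r_k<184\,\kappa\gamma^2\,d(x,y).$$

This route is valid. Every region is either a subtree of one cluster of $F_k$, or a union of such clusters. A region of the first kind meets at most one of the two tree paths, and meets it in a subpath. A region of the second kind contains each of the two tree paths entirely or not at all.

Finally, $\kappa\gamma^2$ is $O(\log^{15}n)$ in general, and $2^{O(\lambda^2)}$ in doubling dimension $\lambda$. ∎
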